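\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem*{claim}{Claim}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Cc}{\mathcal C}
\newcommand{\reg}[1]{\mathsf{#1}}
\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\alg}{\mathrm{alg}}

\title{Recurrent neural networks approximate as fast as circuits compute,\\ and at most quadratically faster}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single ReLU recurrent neural network can converge uniformly to any prescribed continuous function, and the worst-case speed of convergence is known for the classical smoothness classes. We study the speed for each individual function $f$ on $[0,1]^d$. Let $S$ be the size of the smallest Boolean circuit that computes $f$ to $n$ bits. One network, whose weights are rational and independent of $f$ except for a single bias, reaches this accuracy, up to two bits, in $O(S\log S)$ steps, for all $n$ simultaneously. No network with an algebraic recurrent matrix is faster by more than a polylogarithmic factor, whatever its size. Transcendental recurrent weights behave differently. They cannot reduce the runtime much below $\sqrt S$, but a fixed network with finitely many such weights decides the satisfiability of CNF formulas in $n$ variables in $2^{(1/2+\delta)n}$ steps. Under the nonuniform Strong Exponential Time Hypothesis, this yields an explicit function whose order of approximation is $1$ with algebraic weights and $2$ with real weights. The quadratic gap is then optimal.
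\end{abstract}

\section{Introduction}

Hutter, Abadie and B\"olcskei \cite{HAB} proposed to approximate a function by running one recurrent neural network (RNN) for longer and longer, instead of building a new network for each tolerance. They carried this out for polynomials. Abadie, Hutter and B\"olcskei \cite{AHB} then proved, for continuous functions $f$ on an interval, that
\[
\forall f:\ \exists\,\Rc:\ \forall\varepsilon:\quad \Rc \text{ eventually approximates } f \text{ to within } \varepsilon .
\]
They also bounded the error after $t$ steps in terms of the smoothness of $f$ and gave nearly matching minimax lower bounds. Huang, Pang and Ye \cite{HPY} removed the logarithmic gap and obtained the sharp rate $t^{-s/d}$ on H\"older, Sobolev and Besov balls in every dimension.

These rates describe the worst member of a class. For a given function they can be far from the truth. For instance, the bounds of \cite{AHB} give the error $\exp(-\Omega(\sqrt{t\log t}))$ for $e^x$, whereas we shall obtain $\exp(-\Omega(t/\log^2t))$. Since the network is chosen for one function and then kept forever, it is natural to ask which property of that function determines the runtime, and whether some network is best for it:
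\begin{equation}\label{eq:question}
\forall f:\ \exists\,\Uc:\ \forall\,\Rc:\ \forall\varepsilon:\quad \Uc \text{ reaches accuracy } \varepsilon \text{ essentially as early as } \Rc .
\end{equation}

In this paper, we show that the relevant property is the size of the smallest Boolean circuit that approximates $f$, a measure of complexity going back to Kolmogorov \cite{Kol}. For networks with an algebraic recurrent matrix, optimal runtime and circuit size agree up to logarithmic factors, for every $f$ and at every accuracy. Moreover \eqref{eq:question} holds among these networks, with a network $\Uc$ that depends on $f$ through one bias only.

For arbitrary real weights the answer changes. Siegelmann and Sontag \cite{SS94} proved that, as recognizers of languages, RNNs with real weights are equivalent to Boolean circuits up to a polynomial overhead. At that resolution a real weight is merely a store of bits, and this is also its role in \cite{AHB,HPY}. An order of approximation, however, is sensitive to polynomial overheads. We show that a real weight used as a \emph{multiplier} lets a network examine $N^2$ truth assignments in about $N$ steps. Under a standard hypothesis of fine-grained complexity, this doubles the order of approximation of an explicit function. Unconditionally, no larger gain is possible.

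The upper bounds are proved with register programs, a variant of the Turing machines with neural units of \cite{AHB}; a related register machine is used in \cite{HPY}. As noted in \cite[Section 4.2]{AHB}, a continuous network cannot extract the digits of every real input. We extract them, in linear time, away from a grid, and remove the exceptional set by a median of shifted copies, a device we take from \cite{LSYZ}. Blanc and Bournez \cite{BB} address the same obstruction for discrete differential equations, and Kratsios et al.\ \cite{Kra} convert circuits into feedforward networks whose size grows with the accuracy. The speed-up adapts the idea behind Williams' Merlin--Arthur protocol for satisfiability \cite{Wil}. The simulation of networks with algebraic weights follows the pattern of the half-GCD algorithm \cite{Sch,BS}.

\section{The RNN Approximation Paradigm and Circuit Complexity}

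We write $\rho(z)=\max(z,0)$, applied coordinatewise, and $\log=\log_2$. Let $\Cc_d$ be the set of continuous functions $f:[0,1]^d\to[0,1]$. Other cubes and ranges are handled by affine changes of the input and output. Accuracies are $2^{-n}$ with $n\ge2$.

\begin{definition}[RNN \cite{HAB,AHB}]
An RNN $\Rc$ of hidden dimension $m$ consists of $A_h\in\R^{m\times m}$, $b_h\in\R^m$, $A_x\in\R^{m\times d}$, $A_o\in\R^{1\times m}$ and $b_o\in\R$. Its states and outputs on the input $x$ are
\[
h[0]=\rho(A_xx+b_h),\qquad h[t]=\rho(A_hh[t-1]+b_h),\qquad \Rc\Dc x[t]=A_oh[t]+b_o .
\]
It has \emph{algebraic feedback} if the entries of $A_h$ are algebraic numbers, the other weights being arbitrary. It is \emph{rational} if all its weights are rational.
\end{definition}

\begin{definition}[Runtime]
The runtime $T_\Rc(f,n)$ is the least integer $t_0\ge n$ such that $|\Rc\Dc x[t]-f(x)|\le2^{-n}$ for all $t\ge t_0$ and $x\in[0,1]^d$. It is infinite if no such integer exists.
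\end{definition}

The condition $t_0\ge n$ means that we do not distinguish between rates faster than exponential.

A \emph{cell of level $p$} is a cube $2^{-p}(k+[0,1]^d)$ with $k\in\{0,\dots,2^p-1\}^d$. Its \emph{index} is the string of the $dp$ binary digits of $k$. An \emph{$n$-bit number} is an element of $2^{-n}\{0,\dots,2^n-1\}$. Circuits consist of NAND gates with two inputs, and their size counts inputs, gates and outputs.

\begin{definition}[Circuit complexity]
An \emph{$n$-circuit for $f\in\Cc_d$} is a circuit that, for some $p\ge1$, maps the index of each cell $Q$ of level $p$ to an $n$-bit number within $2^{-n}$ of $f$ everywhere on $Q$. The least size of an $n$-circuit for $f$ is denoted by $S(f,n)$.
\end{definition}

Because $f$ takes values in $[0,1]$,
\begin{equation}\label{eq:round}
|y-f|\le2^{-n-1}\text{ on }Q\quad\Longrightarrow\quad\text{the $n$-bit number nearest to $y$ is within $2^{-n}$ of $f$ on $Q$.}
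\end{equation}
Hence $S(f,n)$ is finite by uniform continuity. It is at least $n$, and dropping the last output shows that $S(f,n)\le S(f,n+1)$.

We use two classical facts about multitape Turing machines. First, $N$-bit numbers can be multiplied and divided, and a fixed real algebraic number can be computed to $N$ digits, in time $O(N\log N)$ \cite{HvdH,Bre}. Second, a machine running in time $\tau$ is simulated, on inputs of a given length at most $\tau$, by a circuit of size $O(\tau\log\tau)$ \cite{PF}.

\section{Main Results}

We begin with a direct theorem and its converse.

\begin{theorem}\label{thm:direct}
For every $d$ there are a constant $C_d$ and an RNN $\Uc_\theta$, whose weights are fixed rational numbers except for one entry $\theta$ of $b_h$, with the following property. For every $f\in\Cc_d$ there exists $\theta\in[0,1]$ such that
\[
T_{\Uc_\theta}(f,n)\le C_d\,S(f,n+2)\log S(f,n+2)\qquad\text{for all }n\ge 2 .
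\]
\end{theorem}
\begin{proof}[Sketch of the proof]
The digits of $\theta$ describe optimal circuits of geometrically growing size. The network evaluates them one after another on the digits of $x$. The full proof is in Section \ref{sec:constructions}.
\end{proof}

\begin{theorem}\label{thm:inverse}
For every RNN $\Rc$ there is a constant $C_\Rc$ such that, for all $f\in\Cc_d$ and $n\ge2$, with $T=T_\Rc(f,n+2)$:
\begin{enumerate}
\item[(a)] $S(f,n)\le C_\Rc\,T\log^3T$ if $\Rc$ has algebraic feedback;
\item[(b)] $S(f,n)\le C_\Rc\,T^2\log^2T$ in general.
\end{enumerate}
\end{theorem}
\begin{proof}[Sketch of the proof]
Part (b) simulates $T$ steps with $O(T)$ digits each. For (a), a block of $2^j$ steps is predicted from $O(2^j)$ suitably chosen bits of information about the state. The full proof is in Section \ref{sec:inverse}.
\end{proof}

To express these bounds as rates, let $\alpha(f)$ be the supremum of all $\alpha\ge0$ for which some RNN has uniform error $O(t^{-\alpha})$ at time $t$. Let $\alpha_\alg(f)$ be the same supremum over RNNs with algebraic feedback.

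\begin{corollary}\label{cor:order}
Let $f\in\Cc_d$ and let $\Uc=\Uc_\theta$ be as in Theorem \ref{thm:direct}. For every $\Rc$ with algebraic feedback,
\[
T_\Uc(f,n)\le C'_\Rc\,T_\Rc(f,n+4)\log^4T_\Rc(f,n+4)\qquad\text{for all }n\ge2 .
\]
Moreover,
\[
\alpha_\alg(f)=\liminf_{n\to\infty}\frac{n}{\log S(f,n)}\qquad\text{and}\qquad\alpha_\alg(f)\le\alpha(f)\le2\alpha_\alg(f).
\]
\end{corollary}
\begin{proof}
The first bound combines Theorems \ref{thm:direct} and \ref{thm:inverse}(a). For $\alpha>0$, an error $O(t^{-\alpha})$ is equivalent to a runtime $O(2^{n/\alpha})$. Theorem \ref{thm:direct} provides such a runtime whenever $\alpha$ is below the limit inferior. Conversely, such a runtime forces $S(f,n)\le2^{n/\alpha+o(n)}$ in case (a) of Theorem \ref{thm:inverse}, and $S(f,n)\le2^{2n/\alpha+o(n)}$ in case (b).
\end{proof}

Thus, with algebraic feedback, no increase of the hidden dimension beyond that of $\Uc$ improves the order of approximation of any function. Fixing the network also costs little in comparison with the feedforward theory of \cite{EPGB}. Suppose that $f$ is uniformly approximated to within $2^{-n}$ by ReLU networks with $W_n$ nonzero weights, whose depth and logarithmic weight magnitude are polynomial in $n$. Evaluating them in fixed-point arithmetic gives circuits, and so $T_\Uc(f,n)\le W_{n+4}\,\mathrm{poly}(n,\log W_{n+4})$.

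The factor $2$ in Corollary \ref{cor:order} comes from the most naive simulation, and one might expect it to be removable. Our third result shows that it is not, under the following hypothesis (see \cite{IP,AHWW}).

\begin{definition}[Nonuniform SETH]
The nonuniform Strong Exponential Time Hypothesis states that for every $\delta>0$ there is a $k$ such that the satisfiability of $k$-CNF formulas in $n$ variables is not decided by circuits of size $O(2^{(1-\delta)n})$.
\end{definition}

\begin{theorem}\label{thm:speedup}
There is an explicit function $f_*\in\Cc_1$ with the following properties.
\begin{enumerate}
\item[(a)] For every $\delta>0$, some RNN $\Rc$ satisfies $T_\Rc(f_*,n)=O(2^{(1/2+\delta)n})$.
\item[(b)] If nonuniform SETH holds, then for every $\delta>0$ we have $S(f_*,n)\ge2^{(1-\delta)n}$ for infinitely many $n$.
\end{enumerate}
Under this hypothesis, therefore, $\alpha_\alg(f_*)=1$ and $\alpha(f_*)=2$, and the exponent $2$ in Theorem \ref{thm:inverse}(b) cannot be lowered.
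\end{theorem}
\begin{proof}[Sketch of the proof]
The function $f_*$ has a bump of height $2^{-n}$ for each satisfiable formula in $n$ variables. By the Chinese remainder theorem, a few real weights hold all assignments of half of the variables, and one multiplication acts on all of them at once. Parts (a) and (b) are proved in Section \ref{sec:speedup}. They give $\alpha(f_*)\ge2$ and $\alpha_\alg(f_*)\le1$, and Corollary \ref{cor:order} turns both into equalities.
\end{proof}

Part (a) is unconditional. Some hypothesis in (b) appears unavoidable at present. Indeed, if $\alpha(f)>\alpha_\alg(f)$ for any $f$, then the proof of Theorem \ref{thm:inverse} shows that simulating $N$ steps of an RNN of fixed dimension with $N$-bit weights has no circuits of size $N^{1+o(1)}$. No such lower bound is known for any polynomial-time problem.

Finally, rational networks correspond to Turing machines. Let $\tau(n)\ge n$ be integer-valued, nondecreasing and computable in time $O(\tau(n))$, with $2\tau(n)\le\tau(2n)=O(\tau(n))$. We call $f$ \emph{computable in time $\tau$} if, for some integer $K$, a Turing machine that is given $n$ and the index of a cell of level $K\tau(n)$ returns in time $O(\tau(n))$ an $n$-bit number within $2^{-n}$ of $f$ on that cell.

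\begin{theorem}\label{thm:rational}
If $f\in\Cc_d$ is computable in time $\tau$, then some rational RNN satisfies $T_\Rc(f,n)=O(\tau(n))$. Conversely, if a rational RNN satisfies this bound, then $f$ is computable in time $\tau\lceil\log\tau\rceil^2$.
\end{theorem}
\begin{proof}[Sketch of the proof]
A Turing machine replaces the circuits in the two preceding arguments. See Appendix \ref{app:rational}.
\end{proof}

In particular, rational RNNs with polynomial runtime approximate exactly the polynomial-time computable functions of computable analysis \cite{Ko}. On an interval, these are also the functions computed by the General Purpose Analog Computer in polynomial length \cite{BGP}, which gives a connection of the kind anticipated in \cite[Section 4.2]{AHB}. As $e^x$ and $\sin x$ are computable in time $n\log^2n$ \cite{Bre,HvdH}, rational RNNs approximate them with error $\exp(-\Omega(t/\log^2t))$. Table \ref{tab:summary} collects the results.

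\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
\hline
Networks & Complexity of $f$ & Achievable runtime & Every runtime $T$ satisfies\\
\hline
rational & Turing time $\tau$ & $O(\tau)$ & $\tau=O(T\log^2T)$\\
algebraic feedback & circuit size $S$ & $O(S\log S)$ & $S=O(T\log^3T)$\\
real & circuit size $S$ & $O(S\log S)$ & $S=O(T^2\log^2T)$\\
\hline
\end{tabular}
\caption{Runtime and complexity of an individual function, up to shifts of $n$ by a constant. The exponent $2$ of $T$ in the last row is optimal under nonuniform SETH.}
\label{tab:summary}
\end{table}

\section{Register programs and their simulation by RNNs}

A \emph{ReLU map} is a finite composition of affine maps and $\rho$. Linear combinations, minima and maxima of ReLU maps are again ReLU maps.

\begin{definition}[Register program]
An \emph{instruction} on $k$ registers is a ReLU map $\R^k\to\R^k$ followed by coordinatewise clipping to $[-1,1]$. A \emph{program} is a finite or infinite word over a finite set of instructions. On input $x$, its instructions are applied in order to $(x,0,\dots,0)$, and the last register holds the output.
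\end{definition}

A register can hold a stack, as in \cite{SS95}. A finite or infinite binary word $w$, with top bit $w_1$, is stored as $\langle w\rangle=\sum_i(2w_i+1)4^{-i}\in[0,1]$. Put $\sigma(z)=\min(1,\rho(z))$. If $s=\langle w\rangle$, then $\sigma(4s)$ tells whether $w$ is nonempty, $\sigma(4s-2)$ is its top bit, and
\[
\mathrm{push}_e(s)=\tfrac14(s+2e+1),\qquad\mathrm{pop}(s)=4s-2\sigma(4s-2)-\sigma(4s).
\]
Case distinctions are made with the identity
\begin{equation}\label{eq:select}
ez=\rho(z+e-1)-\rho(-z+e-1),\qquad e\in\{0,1\},\ |z|\le1 .
\end{equation}
So one step of a machine with finitely many stacks and a finite control, stored in one-hot form, is a ReLU map with rational weights. Such machines simulate multitape Turing machines with constant overhead.

The next lemma is a version of the simulation theorem of \cite[Section 5]{AHB} that keeps track of where irrational weights occur.

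\begin{lemma}\label{lem:sim}
For every finite instruction set there are an integer $L$ and an RNN $\Rc_\theta$, with one free entry $\theta$ of $b_h$, such that the following holds. For every infinite program there is $\theta\in[0,1]$ such that, for $x\in[0,1]^d$ and $t\ge L$, the value $\Rc_\theta\Dc x[t]$ is the output of the program after $\lfloor t/L\rfloor$ instructions. If the instructions have rational weights, then all weights of $\Rc_\theta$ other than $\theta$ are rational.
\end{lemma}
\begin{proof}
Encode the instructions by binary words of equal length. Let $\theta$ be the stack that holds the encoded program, and place it in an additional register. Let $F$ be the ReLU map that pops one code word and applies the corresponding instruction, selected by \eqref{eq:select}. We need an RNN that iterates $F$.

Add a coordinate equal to $1$, carry it through all layers, and use it to supply the biases. Then $F=W_L\rho W_{L-1}\cdots\rho W_0$ with linear maps $W_i$ and $L\ge1$, and the initial state is $z_0=J(x,\theta,1)$ for a rational matrix $J$. The RNN has blocks of neurons $e_0,\dots,e_L$ and $g_1,\dots,g_L$, all zero at time $-1$. The block $e_0$ equals $(x,\theta,1)$ at all times $t\ge0$: its first $d$ neurons have input weight $1$ and a self-loop of weight $1$, and its last two have only a bias. The other blocks obey
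\begin{gather*}
e_i[t]=\rho(e_{i-1}[t-1]),\qquad g_{i+1}[t]=\rho(W_ig_i[t-1]),\\
g_1[t]=\rho\Bigl(W_0\bigl(W_Lg_L[t-1]+J(e_0[t-1]-e_L[t-1])\bigr)\Bigr).
\end{gather*}
The term containing $J$ equals $z_0$ for $1\le t\le L$ and vanishes otherwise. Also $g_L[t]=0$ for $t<L$. By induction, $W_Lg_L[t]=F^{\lfloor t/L\rfloor}(z_0)$ for $t\ge L$. The readout takes the output register from this vector.
\end{proof}

\section{Program constructions}\label{sec:constructions}

We use input registers $\reg x_1,\dots,\reg x_d$, stacks $\reg s_1,\reg s_2,\reg s_3$, work registers $\reg r,\reg w,\reg u$, result registers $\reg y_0,\dots,\reg y_{2d}$, and the output register $\reg y$. The instructions named in this section form a finite set that depends only on $d$, and their weights are rational. Registers not mentioned in an instruction are left unchanged.

\subsection{Evaluation of circuits}

The \emph{stack instructions} are the following: move the top bit of one stack to another; duplicate or delete the top bit of $\reg s_1$; replace the two top bits of $\reg s_1$ by their NAND; empty all stacks. Circuits can be evaluated on tapes in quasi-linear time \cite{Pip}. When the program may depend on the circuit, one logarithm suffices.

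\begin{lemma}\label{lem:circuit}
For every circuit of size $S\ge2$ there is a program of $O(S\log S)$ stack instructions that replaces the input bits on top of $\reg s_1$ by the output bits, both in any prescribed order. The stacks $\reg s_2,\reg s_3$ are empty before and after.
\end{lemma}
\begin{proof}
With $2\ell$ moves we can stably partition the top $\ell$ bits of $\reg s_1$ into two prescribed groups: send each bit to $\reg s_2$ or $\reg s_3$, and bring the groups back one after the other. By radix sorting, any permutation takes $O(\ell\log\ell)$ moves.

Insert duplication and deletion nodes so that every wire has one source and one target. The circuit becomes a topologically ordered list of $O(S)$ nodes, each with at most two incoming and two outgoing wires. For a segment $I$ of this list, let $\mathrm{In}(I)$ and $\mathrm{Out}(I)$ be the sets of wires entering and leaving $I$. Each has at most $2|I|$ elements.

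We claim that $O(|I|\log 2|I|)$ instructions replace the values of $\mathrm{In}(I)$, lying on top of $\reg s_1$ in a known order, by those of $\mathrm{Out}(I)$ in a known order. A single node takes one instruction. Otherwise split $I$ into halves $I_0,I_1$. Bring $\mathrm{In}(I_0)\subseteq\mathrm{In}(I)$ to the top by one partition, and process $I_0$ recursively. The top $O(|I|)$ bits now include $\mathrm{In}(I_1)$. Bring these to the top and process $I_1$. What remains is $\mathrm{Out}(I)$, and the two partitions cost $O(|I|)$ moves. This proves the claim. Apply it to the whole list, with one permutation before and one after.
\end{proof}

\subsection{Reading the digits of a real number}

Let $b_1,b_2,\dots$ be the binary digits of $r\in[0,1)$ and put $b_0=0$. The bits $g_i=b_{i-1}\oplus b_i$ form the \emph{Gray code} of $r$. The first $p$ digits are the prefix parities of $g_1,\dots,g_p$, so a circuit of size $O(p)$ recovers them.

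Amplifying each comparison separately to a full bit would take about $p^2$ steps. We instead collect all bits at a small scale and amplify once. The folding step is the tent map familiar from \cite{Tel}.

\begin{lemma}\label{lem:digits}
For $p,a\ge1$ there is a program of length $O(p+a)$ that alters only $\reg r,\reg w,\reg u$ and the stacks, and has the following property. If $\reg s_2$ is empty and $\reg r$ holds a number $r\in[0,1]$ at distance at least $2^{-p-a}$ from $2^{-p}\Z$, then the program pushes $g_1,\dots,g_p$ onto $\reg s_1$ and leaves $\reg s_2$ empty.
\end{lemma}
\begin{proof}
Set $\reg u=\reg w=1$ and halve $\reg u$ until it equals $u=2^{-p-a}$. Then apply $p$ times the instruction
\[
(\reg r,\reg w,\reg s_2)\leftarrow\Bigl(\min(\reg r,\reg w-\reg r),\ \tfrac12\reg w,\ \tfrac14\bigl(\reg s_2+2\min(\reg u,\rho(\reg r-\tfrac12\reg w))+\reg u\bigr)\Bigr).
\]
After $i<p$ applications, $\reg w=2^{-i}$ and $\reg r=\mathrm{dist}(r,2^{1-i}\Z)$. This distance exceeds $2^{-i-1}$ exactly when $b_i\ne b_{i+1}$, and by assumption it differs from $2^{-i-1}$ by at least $u$. Hence $\min(\reg u,\rho(\reg r-\frac12\reg w))=ug_{i+1}$. After $p$ applications, $\reg s_2=u\langle g_p\cdots g_1\rangle$. Double $\reg s_2$ exactly $p+a$ times and move its $p$ bits to $\reg s_1$.
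\end{proof}

\subsection{From digits to uniform approximation}

We say that a program \emph{evaluates} a map $\Phi$ from cells of level $p$ to $n$-bit numbers if it behaves as follows. It is started with the Gray-coded index of a cell $Q$ in $\reg s_1$, with $\reg s_2,\reg s_3$ empty and the other registers arbitrary. It ends with the digits of $\Phi(Q)$ on $\reg s_1$, the least significant one on top. It may use additional registers and instructions, but none of its instructions alters any of $\reg x_i,\reg y_j,\reg y$.

\begin{lemma}\label{lem:stage}
Suppose that $|\Phi(Q)-f|\le2^{-n}$ on each cell $Q$ of level $p$, and that a program $\Pi$ of length $\ell$ evaluates $\Phi$. Then there is a program of length $O(p+n+\ell)$, called a \emph{stage}, with the following property. From any state whose input registers hold $x\in[0,1]^d$, it preserves $x$, changes $\reg y$ only in its last instruction, and ends with $|\reg y-f(x)|\le3\cdot2^{-n}$.
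\end{lemma}
\begin{proof}
Fix $a$ with $2^a\ge4d+2$ and put $u=2^{-p-a}$. For $0\le j\le2d$ define $x^{(j)}_i=\min(x_i+2ju,\,1-u)$. The stage performs the following steps for each $j$.
\begin{enumerate}
\item Empty the stacks and set $\reg y_j=0$.
\item For each $i$, produce $u$ in $\reg u$ by halving, load $x_i^{(j)}$ into $\reg r$, and run Lemma \ref{lem:digits}.
\item Run $\Pi$.
\item Repeat $n$ times: pop a bit $e$ from $\reg s_1$ and set $\reg y_j\leftarrow(\reg y_j+e)/2$.
\end{enumerate}
Its last instruction sets $\reg y$ to the median of $\reg y_0,\dots,\reg y_{2d}$, which is an expression in minima and maxima.

Call $j$ \emph{good} if all coordinates of $x^{(j)}$ are at distance at least $u$ from $2^{-p}\Z$. For fixed $i$, the $2d+1$ numbers $x_i+2ju$ are at least $2u$ apart modulo $2^{-p}$. So at most one of them is closer than $u$ to $2^{-p}\Z$, and $1-u$ is not. Hence at least $d+1$ values of $j$ are good.

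For good $j$ we obtain $\reg y_j=\Phi(Q')$, where $Q'$ is the cell containing $x^{(j)}$. Let $Q$ be a cell containing $x$. As $\|x^{(j)}-x\|_\infty<2^{-p}$, there is a point $z\in Q\cap Q'$, and
\[
|\reg y_j-f(x)|\le|\Phi(Q')-f(z)|+|f(z)-\Phi(Q)|+|\Phi(Q)-f(x)|\le3\cdot2^{-n}.
\]
A round with bad $j$ may produce meaningless values, but it does not affect the other rounds. Since a majority of the $\reg y_j$ lie within $3\cdot2^{-n}$ of $f(x)$, so does their median.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:direct}]
Apply Lemma \ref{lem:circuit} to a smallest $n$-circuit for $f$, preceded by Gray decoding. Since $p,n\le S(f,n)$, Lemma \ref{lem:stage} gives a stage of accuracy $3\cdot2^{-n}$ and length at most $\ell(n):=C\,S(f,n)\log S(f,n)$, where $C$ depends only on $d$. The function $\ell$ is nondecreasing and unbounded.

For each $j$ with $2^j\ge\ell(2)$, let $n_j$ be the largest $n$ with $\ell(n)\le2^j$. Concatenate the stages for the $n_j$ in order of increasing $j$. Given $n$, let $j$ be least with $2^j\ge\ell(n+2)$. Stage $j$ ends after at most $2^{j+1}\le4\ell(n+2)$ instructions. From then on the output comes from a stage $j'\ge j$, for which $n_{j'}\ge n+2$, so the error is at most $2^{-n}$. Lemma \ref{lem:sim} completes the proof.
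\end{proof}

\section{A speed-up from transcendental weights}\label{sec:speedup}

Put $\mu_n=n^{\lceil\log n\rceil}$. A \emph{formula in $n$ variables} is a conjunction of $\mu_n$ clauses. It is encoded by the $\lambda_n=2n\mu_n=2^{o(n)}$ bits $\gamma_{j,\ell}$ that tell whether the literal $\ell$ occurs in clause $j$. Let $\SAT_n(\phi)$ be $1$ if $\phi$ is satisfiable and $0$ otherwise. Repeating clauses and adding unused variables reduces $\SAT_\nu$ to $\SAT_n$ for $\nu\le n$. For fixed $k$ and large $n$, a $k$-CNF formula has at most $\mu_n$ distinct clauses. So nonuniform SETH implies that, for every $\delta>0$, circuits for $\SAT_n$ need size at least $2^{(1-\delta)n}$ infinitely often.

\subsection{Deciding satisfiability in square-root time}

Williams \cite{Wil} arithmetizes a formula and substitutes a low-degree curve that passes through all assignments of half of the variables. In his protocol a prover supplies the resulting polynomial. We replace the curve by a few large integers, which we hide in the weights, and the network computes the result itself. Grouping the variables into a bounded number of blocks is in the spirit of \cite{KU}.

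\begin{proposition}\label{prop:sat}
For every $\delta>0$ there is a finite instruction set with real weights such that, for every $n$, some program of length $O(2^{(1/2+\delta)n})$ replaces a formula $\phi$ on top of $\reg s_1$ by $\SAT_n(\phi)$. It leaves $\reg s_2,\reg s_3$ empty if they were empty, and does not alter $\reg x_i,\reg y_j,\reg y$.
\end{proposition}
\begin{proof}
Fix an integer $c\ge2$. We first treat $n=2cs$, and write $q=2^s$ and $\mu=\mu_n$. Asymptotic notation refers to $s\to\infty$, so $n,\mu=q^{o(1)}$. An assignment is a pair $(a,b)$. Here $a\in\{0,1\}^{cs}$ sets the first half of the variables, and the binary digits of $b=(b_1,\dots,b_c)\in\{0,\dots,q-1\}^c$ set the second half. There are $q^c$ choices for each.

\medskip\noindent\emph{Step 1: a polynomial.} Let $Y=(Y_0,\dots,Y_c)$. For each of the $n$ literals $\ell$ on the second half, let $b_i$ be the coordinate that determines it, and put
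\[
Z_\ell(Y)=\prod_v(Y_i-vY_0)^2,
\]
where $v$ runs over the $q/2$ values of $b_i$ that make $\ell$ false. Let $\beta_{a,j}\in\{0,1\}$ tell whether $a$ satisfies some literal of clause $j$. Define
\begin{equation}\label{eq:P}
P_\phi(Y)=\sum_a\prod_{j=1}^{\mu}\Bigl(\beta_{a,j}Y_0^q+\sum_\ell\gamma_{j,\ell}Z_\ell(Y)\Bigr).
\end{equation}
This polynomial has integer coefficients, is homogeneous of degree $D=q\mu$, and is nonnegative on $\R^{c+1}$. At $Y=(1,b)$, the $j$-th factor is positive exactly when $(a,b)$ satisfies clause $j$. Hence $\phi$ is satisfiable if and only if $P_\phi(1,b)\ne0$ for some $b$.

The values $P_\phi(1,b)$, and the sum of the absolute values of the coefficients of $P_\phi$, are at most $q^c((n+1)q^q)^\mu$. This is less than $2^E$ for an integer $E=q^{1+o(1)}$ that does not depend on $\phi$.

\medskip\noindent\emph{Step 2: packing all $b$ into one point.} Label the first $q^c$ primes as $p_b$ and put $M=\prod_bp_b^E$. This number has $q^{c+1+o(1)}$ digits. By the Chinese remainder theorem there is an integer vector $W=(1,W_1,\dots,W_c)$ with
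\[
0\le W_i<M,\qquad W_i\equiv b_i\pmod{p_b^E}\quad\text{for all }b\text{ and }1\le i\le c .
\]
Then $P_\phi(W)\equiv P_\phi(1,b)$ modulo $p_b^E$, and $0\le P_\phi(1,b)<p_b^E$. Therefore
\begin{equation}\label{eq:div}
\phi\text{ is satisfiable}\iff M\text{ does not divide }P_\phi(W).
\end{equation}
The vector $W$ depends on $s$ but not on $\phi$.

\medskip\noindent\emph{Step 3: the weights.} Put $N_s=q^{c+2}$. For all $s$ beyond some $s_0$ we have $M\le2^{N_s/2}$. For such $s$ let $w^{(s)}=2^{-N_s}W$, whose entries are at most $2^{-N_s/2}$. For smaller $s$ let $w^{(s)}=0$. For each integer $g$ with $c\le g<c^2$, define
\[
\omega^{(g)}=\sum_{i\ge0}w^{(gc^i)}\in[0,1]^{c+1}.
\]
The coordinates of these finitely many vectors are the only irrational weights in the instruction set.

Now let $s=gc^i$ be large. Let $\xi=\sum_{i'<i}w^{(gc^{i'})}$ and $\tilde w=\omega^{(g)}-\xi$. The entries of $\xi$ are dyadic numbers with at most $N_{s/c}=q^{1+2/c}\le q^2$ digits. Since $N_{cs}\ge N_s^2$, we have $\|\tilde w-w^{(s)}\|_\infty\le2^{1-N_s^2/2}$. On $[0,1]^{c+1}$ the polynomial $P_\phi$ is $D2^E$-Lipschitz for the maximum norm, and $N_sD+E=o(N_s^2)$. By homogeneity, for large $s$,
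\begin{equation}\label{eq:approx}
P_\phi(\tilde w)=2^{-N_sD}\bigl(P_\phi(W)+\eta\bigr),\qquad|\eta|\le\tfrac14 .
\end{equation}
Also $0\le P_\phi(W)\le2^{E+N_sD/2}\le2^{N_sD-1}$.

\medskip\noindent\emph{Step 4: evaluation.} We use a fixed number of further registers $\reg z_1,\reg z_2,\dots$, initialized by one instruction to $(1,0,\dots,0)$. The available operations set one of them to zero, to a copy or a half of a register, to a sum or difference of two registers, to a register times a coordinate of some $\omega^{(g)}$, or to a register times a bit popped from $\reg s_1$. The last operation uses \eqref{eq:select}. Ignore clipping for the moment.

By Horner's rule, multiplication by a known integer or dyadic number with $k$ digits takes $O(k)$ operations. So we can multiply a register by a coordinate of $\tilde w=\omega^{(g)}-\xi$ in $O(q^2)$ operations. The same holds for a linear factor $\tilde w_i-v\tilde w_0$. Multiplication by $Z_\ell(\tilde w)$ or $\tilde w_0^q$ then takes $O(q^3)$ operations, and multiplication by one bracket of \eqref{eq:P} takes $O(nq^3)$. Each of these nested levels needs only a constant number of registers. In total, $P_\phi(\tilde w)$ is computed by
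\[
\Lambda=O(q^c\mu nq^3)=q^{c+3+o(1)}
\]
operations. Their sequence does not depend on $\phi$, which enters only through the popped bits $\beta_{a,j}$ and $\gamma_{j,\ell}$. A circuit of size $q^{c+o(1)}$ computes these bits from $\phi$, and Lemma \ref{lem:circuit} places them on $\reg s_1$ beforehand in the order in which they are needed.

Each operation is linear in the $\reg z_i$ and at most doubles their maximum norm. We turn it into an instruction by following it with a halving of all the $\reg z_i$. Then clipping never acts, and the result is $2^{-\Lambda}P_\phi(\tilde w)$.

\medskip\noindent\emph{Step 5: reading the result.} Put $p=\Lambda+N_sD=q^{c+3+o(1)}$. Produce $2^{-p-1}$ in $\reg u$ by halving, add it to the result, and store the sum in $\reg r$. By \eqref{eq:approx},
\[
\reg r=2^{-p}\bigl(P_\phi(W)+\tfrac12+\eta\bigr)\in[0,1].
\]
This number is at distance at least $2^{-p-2}$ from $2^{-p}\Z$, and its first $p$ digits are those of the integer $P_\phi(W)$. Lemma \ref{lem:digits} extracts their Gray code in $O(p)$ instructions. A circuit of size $p^{1+o(1)}$ decodes it and tests \eqref{eq:div}, and we run this circuit by Lemma \ref{lem:circuit}. The whole program has length
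\[
q^{c+3+o(1)}=2^{(1+3/c+o(1))n/2}.
\]

\medskip\noindent\emph{Step 6: arbitrary $n$.} For large $n$, let $s'=\lceil n/2c\rceil$, choose $i$ with $c^{i+1}\le s'<c^{i+2}$, and put $s=\lceil s'/c^i\rceil c^i$. Then $s'\le s\le(1+1/c)s'$, and $s$ is either $gc^i$ with $c\le g<c^2$, or $c\cdot c^{i+1}$. Padding $\phi$ to $2cs$ variables gives a program of length $2^{(1+1/c)(1+3/c)n/2+o(n)}$. It remains to choose $c$ large in terms of $\delta$. The finitely many small $n$ are handled by Lemma \ref{lem:circuit}.
\end{proof}

\subsection{A function whose order of approximation doubles}

For $\nu\ge1$, divide $[2^{-\nu},2^{1-\nu}]$ into $2^{\lambda_\nu}$ equal intervals $J_\phi$, labelled in lexicographic order by the formulas in $\nu$ variables. Let $\psi_\phi$ be the hat function that is $1$ at the midpoint of $J_\phi$, vanishes outside $J_\phi$, and is affine on both halves of $J_\phi$. Define
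\[
f_*=\sum_{\nu\ge1}2^{-\nu}\sum_{\phi\in\{0,1\}^{\lambda_\nu}}\SAT_\nu(\phi)\,\psi_\phi\ \in\Cc_1 .
\]

\begin{proof}[Proof of Theorem \ref{thm:speedup}]
(a) Let $p=n+\lambda_n+2$. On $[0,2^{-n}]$ we have $f_*\le2^{-n-1}$, and we let $\Phi=0$ on the cells of level $p$ in this interval. On $[2^{-n},1]$ the function $f_*$ is $2^{\lambda_n+1}$-Lipschitz, so it varies by at most $2^{-n-1}$ on each cell. There we let $\Phi(Q)$ be the $n$-bit number nearest to the value of $f_*$ at the left endpoint of $Q$. By \eqref{eq:round}, $|\Phi(Q)-f_*|\le2^{-n}$ on every cell.

The index of $Q$ reveals $\nu$, $\phi$ and the value of $\psi_\phi$ at the left endpoint. So $\Phi$ is computed by two circuits of size polynomial in $p$, with one evaluation of $\SAT_n$ between them. By Lemma \ref{lem:circuit}, Proposition \ref{prop:sat} and Lemma \ref{lem:stage}, there is a stage of accuracy $3\cdot2^{-n}$ and length $O(2^{(1/2+\delta)n})$. Concatenate these stages for $n=2,3,\dots$, sum the geometric series, and apply Lemma \ref{lem:sim}.

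(b) Take an $(n+2)$-circuit for $f_*$, and let $p$ be its level. For a formula $\phi$ in $n$ variables, feed it the first $p$ binary digits of the midpoint of $J_\phi$. Each of them is a constant or a bit of $\phi$. The output is within $2^{-n-2}$ of $2^{-n}\SAT_n(\phi)$, so comparing it with $2^{-n-1}$ decides satisfiability. Thus $\SAT_n$ has circuits of size $S(f_*,n+2)+O(\lambda_n)$, and the claim follows.
\end{proof}

\section{Simulation of RNNs by circuits}\label{sec:inverse}

The state of an RNN after $t$ steps can depend on $\Theta(t)$ digits of the input, so step-by-step simulation takes quadratic time. With algebraic feedback we can do better, by the following statement, which is proved in Appendix \ref{app:fast}. Let $\zeta$ be a real algebraic integer. Elements of $\Z[\zeta]$ are stored by their integer coordinates in the power basis.

\begin{proposition}\label{prop:fast}
Let $M(v)$ be a $k\times k$ matrix over $\Z[\zeta]$ that depends only on the signs of the coordinates of $v\in\R^k$, and consider the iteration $v_{r+1}=M(v_r)v_r$. There is a multitape Turing machine that, given $t\le N$ and $v_0\in\Z^k$ with entries of at most $N$ digits, computes $v_t$ in time $O(N\log^2N)$.
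\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:inverse}]
We may assume that $T$ is finite. Consider the preactivations
\[
z_0=A_xx+b_h,\qquad z_{r+1}=A_h\rho(z_r)+b_h .
\]
Since $\rho$ is $1$-Lipschitz, induction gives a constant $K=K(\Rc)$ with two properties. The states up to time $T$ are bounded by $K^T$. Perturbing $x$, the weights and each intermediate state by at most $2^{-p}$ changes the output at time $T$ by at most $K^T2^{-p}$. As $T\ge n$, we can choose $p=O(T)$ with $K^T2^{-p}\le2^{-n-2}$.

Consider a Turing machine that receives the index of a cell $Q$ of level $p$ and the weights rounded to $p$ digits. It runs the recursion from a corner of $Q$, rounding each state to $p$ fractional digits, in time $O(T^2\log T)$. Its result is within $2^{-n-1}$ of $f$ on $Q$, and \eqref{eq:round} gives a valid $n$-bit output. Converting the machine to a circuit and hard-wiring the weights proves (b).

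For (a), choose $\zeta$ and a positive integer $\Delta$ such that $\Delta A_h$ has entries in $\Z[\zeta]$. Round $z_0$ and $b_h$ to $p$ fractional digits, but keep $A_h$ exact. Then $v_r=2^p\Delta^r(z_r,b_h)$ satisfies
\[
v_0\in\Z^{2m},\qquad v_{r+1}=\begin{pmatrix}\Delta A_hD_r&\Delta I\\0&\Delta I\end{pmatrix}v_r,
\]
where $D_r$ is the diagonal matrix indicating the positive coordinates of $z_r$. Proposition \ref{prop:fast} yields $v_T$ in time $O(T\log^2T)$. From it we compute $z_T$ to $p$ digits, and then the output, in time $O(T\log T)$. The corresponding circuit has size $O(T\log^3T)$.
\end{proof}

\appendix

\section{Fast iteration of piecewise-linear maps with algebraic coefficients}\label{app:fast}

As in the half-GCD algorithm \cite{Sch}, and its analogue for curves on surfaces \cite{BS}, short blocks of steps are computed at low precision. The difficulty is cancellation: a sign needed inside a short block may depend on remote digits of the state. We show that each block needs outside help only a bounded number of times. The reason is that the values of linear forms of bounded height occupy at most $k$ scales, which is also the phenomenon behind the decomposition of Frank and Tardos \cite{FT}.

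\begin{proof}[Proof of Proposition \ref{prop:fast}]
The \emph{size} of an element of $\Z[\zeta]$ is the largest number of digits of its coordinates. A nonzero element of size at most $\nu$ has absolute value between $2^{-O(\nu)}$ and $2^{O(\nu)}$, because its conjugates are at most $2^{O(\nu)}$ and their product is a nonzero integer. Ring operations on such elements, and their evaluation to relative accuracy $2^{-\Theta(\nu)}$, take time $O(\nu\log 2\nu)$.

Write $M_r=M(v_r)$. A product of $\nu$ of these matrices has entries of size $O(\nu)$. It suffices to determine $M_r$ for all $r<2^J$, where $t\le2^J<2t$. A balanced product tree then gives $v_t$ in time $O(N\log^2N)$.

\medskip\noindent\emph{Nodes and requests.} We traverse, depth first and from left to right, the binary tree of dyadic intervals $I=\{s,\dots,s+2^j-1\}$ in $\{0,\dots,2^J-1\}$. Each finished node returns the product of its matrices to its parent. Let $\Lambda_I$ be the set of rows of the matrices $M_{r-1}\cdots M_s$ with $r\in I$. It contains the unit rows, for $r=s$. The \emph{value} of $\ell\in\Lambda_I$ is $[\ell]=\ell v_s$.

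By Cramer's rule there is an integer $\kappa$, independent of $I$, such that $H=2^{\kappa2^j}$ satisfies $H\ge12k$ and
\begin{equation}\label{eq:H}
\text{the coefficients of any $\ell\in\Lambda_I$ in any basis drawn from $\Lambda_I$ are at most $H$ in absolute value.}
\end{equation}

A \emph{request} to $I$ is a row $\ell\in\Lambda_I$. Its answer must be a floating-point number with an $O(2^j)$-digit mantissa that approximates $[\ell]$ with relative error at most $H^{-4}$. In particular, the answer has the exact sign of $[\ell]$. Exponents have $O(\log N)$ digits.

The node $I$ can \emph{forward} a row to its parent. A left child sends $\ell$, and a right child sends $\ell$ times the product returned by its sibling. The row sent lies in the parent's set and has the same value. The parent's constant is $H^2$, so its answer has relative error at most $H^{-8}$. Rows forwarded by the root are evaluated directly from $v_0$.

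Each active node stores a basis $\ell_1,\dots,\ell_k\in\Lambda_I$ and its parent's answers $y_1,\dots,y_k$ for these rows. On entering the node, we take the unit rows and forward them. At a leaf $\{s\}$, these $k$ answers give the signs of $v_s$ and hence $M_s$.

\medskip\noindent\emph{Answering a request.} Write $\ell=\sum_ic_i\ell_i$ by Cramer's rule, with exact determinants. If $y_i=0$ for all $i$ with $c_i\ne0$, answer $0$. Otherwise let $i_*$ maximize $|y_i|$ among the indices with $c_i\ne0$, and put $Y=|y_{i_*}|$. Compute $z$ with $|z-\sum_ic_iy_i|\le H^{-8}Y$. After scaling by a power of two close to $Y$, this needs only $O(2^j)$ digits. By \eqref{eq:H},
\[
|z-[\ell]|\le(2kH+1)H^{-8}Y\le\tfrac14H^{-6}Y .
\]
If $|z|\ge H^{-2}Y$, then $z$ has relative error at most $\frac12H^{-4}$, and we answer $z$. Otherwise
\begin{equation}\label{eq:drop}
|[\ell]|\le2H^{-2}Y\le4H^{-2}|[\ell_{i_*}]|<\frac{|[\ell_{i_*}]|}{kH}.
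\end{equation}
In this case we forward $\ell$, answer with a rounding of the parent's answer, and replace $(\ell_{i_*},y_{i_*})$ by $\ell$ and the parent's answer. The stored rows remain a basis because $c_{i_*}\ne0$.

\begin{claim}
Each node performs at most $k^2$ replacements.
\end{claim}
\begin{proof}[Proof of the claim]
For $\ell\in\Lambda_I$, let $V(\ell)$ be the span of all $\ell'\in\Lambda_I$ with $|[\ell']|\le|[\ell]|$. Under \eqref{eq:drop} we have $V(\ell)\subseteq V(\ell_{i_*})$. Suppose that equality holds. Choose a basis of $V(\ell)$ among its generating rows, complete it by unit rows, and expand $\ell_{i_*}$ in it. By \eqref{eq:H} we get $|[\ell_{i_*}]|\le kH|[\ell]|$, which contradicts \eqref{eq:drop}. So each replacement decreases the integer $\sum_i\dim V(\ell_i)$, which lies between $0$ and $k^2$.
\end{proof}

\noindent\emph{Cost.} By the claim, each node forwards at most $k+k^2$ rows, and therefore receives at most $2(k+k^2)$ requests. The records of the active nodes are kept consecutively on a tape, and control passes only between neighbouring records. So a node of length $2^j$ costs $O((j+1)2^j+\log N)$, including head movements. Summing over the $2^{J-j}$ nodes of each length gives $O(N\log^2N)$. The boundedly many rows forwarded by the root add $O(N\log N)$.
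\end{proof}

\section{Computable functions and rational weights}\label{app:rational}

\begin{proof}[Proof of Theorem \ref{thm:rational}]
Suppose that $f$ is computable in time $\tau$. Implement the algorithm by a stack machine in additional registers. It reads $n$ in unary from one of its own stacks and a Gray-coded index from $\reg s_1$, leaves its result on $\reg s_1$, and idles after halting. Add three rational instructions: reset this machine, increment its unary input, and perform one of its steps. One reset, $n$ increments and $K'\tau(n)$ steps, for a suitable integer $K'$, form a program to which Lemma \ref{lem:stage} applies.

The resulting stage consists of a bounded number of runs. Each run repeats one instruction, and its length is a fixed integer combination of $\tau(n)$, $n$ and $1$. Concatenate the stages for $n=2,4,8,\dots$. By the assumptions on $\tau$, a stack machine prints this program and finishes the stage for $2^j$ within $O(\tau(2^j))$ steps.

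In the proof of Lemma \ref{lem:sim}, let $F$ now perform one step of the printing machine and apply the instruction just printed, if there is one. No parameter $\theta$ is needed, so the RNN is rational. Taking the least $j$ with $2^j\ge n+2$ gives $T_\Rc(f,n)=O(\tau(2^j))=O(\tau(n))$.

Conversely, let $\Rc$ be rational with $T_\Rc(f,n+2)\le K''\tau(n)$ for an integer $K''$. Run the Turing machine from the proof of Theorem \ref{thm:inverse}(a) with $T=K''\tau(n)$. It can compute the rounded weights itself. It reads $O(\tau(n))$ digits of each coordinate and takes time $O(\tau(n)\log^2\tau(n))$.
\end{proof}

\end{document}
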